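# A SHORT PROOF OF THE STABILITY OF GLOBAL ERROR BOUNDS FOR PIECEWISE LINEAR CONIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zheng proved that a piecewise linear conic inequality in Banach spaces has a global error bound that is uniform under small linear perturbations in two cases: when every piece has a strictly feasible recession direction, and when every piece has a Slater point and the solution set is bounded. We give a short proof of both statements directly from the definitions. It is valid in normed spaces, and in the second case it gives a smaller constant and admits larger perturbations.

**Keywords.** Conic inequality; Global error bound; Piecewise linear function; Slater condition; Stability.

## 1. Introduction

Throughout, $X$ and $Y$ are real normed spaces, $\mathscr L(X,Y)$ is the space of bounded linear operators between them, and $K\subset Y$ is a closed convex cone. We write $y\le_K y'$ if $y'-y\in K$, and $y<_K y'$ if $y'-y\in\operatorname{int}(K)$. A global error bound for the linear conic inequality

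$$Tx\le_K b \tag{LCIE}$$

is an estimate

$$d(x,T^{-1}(b-K))\le\tau\, d(Tx-b,-K)\quad\forall x\in X. \tag{1.1}$$

Luo and Tseng [1] determined, for finite systems in Euclidean space, when such an estimate survives perturbation of the data.

**Theorem 1.1** ([1]). *Let $X=\mathbb R^m$, $Y=\mathbb R^n$ and $K=\mathbb R^n_+$. A single constant $\tau$ serves in (1.1) for all data near $(T,b)$ if and only if one of the following holds:*

*(i) $Th<_K0$ for some $h$;*

*(ii) $Tu<_Kb$ for some $u$, and $T^{-1}(b-K)$ is bounded.*

Zheng and Ng [2] carried this over to Banach spaces and cones with interior points. Yang and Zheng [3] then passed from linear to piecewise linear data. Here $f:X\to Y$ is called piecewise linear if

$$X=\bigcup_{i=1}^mP_i\quad\text{and}\quad f(x)=T_ix-b_i\quad\forall x\in P_i,\ i=1,\dots,m, \tag{1.2}$$

where $T_i\in\mathscr L(X,Y)$, $b_i\in Y$, and each $P_i$ is a nonempty convex polyhedron, that is, a finite intersection of closed half-spaces. Denote by $S(f,K):=f^{-1}(-K)$ the solution set of

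$$f(x)\le_K0, \tag{PLCIE}$$

and for $(T,b)\in\mathscr L(X,Y)\times Y$ put

$$f_{Tb}(x):=f(x)+Tx-b.$$

The main results of [3], Theorems 3.1 and 3.2 there, give explicit error bounds for $f_{Tb}(x)\le_K0$, uniformly for small $(T,b)$, when the analogue of (i), respectively (ii), holds on every piece. For unperturbed piecewise affine systems in finite dimensions, see Dolgopolik [4].

The only earlier proofs of these two theorems that we know are those in [3]. They attach a convex multifunction to each piece and apply Robinson's regularity estimate [5, Theorem 2]. A lemma on approximate projections from [6] and a limiting argument then turn that estimate into a global one.

This paper proves both theorems without those tools. Given $x$, we write down a solution of the perturbed inequality in the same piece as $x$ and measure its distance from $x$. In case (i) this finishes the proof. In case (ii) we must also bound the norm of that solution, which we do by evaluating $f$ at one midpoint. Section 3 contains these proofs, and Section 4 adapts them to the $K$-convex results of [3].

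The two ways of producing a solution are classical for convex systems. Moving toward a Slater point is due to Robinson [7], and moving along a recession direction appears in Deng [8]; Zhang [9] treats both situations for conic problems. The idea of bounding perturbed solutions by testing a point on a segment issuing from a Slater point is in the proof of [3, (3.14)]. Our contribution is to observe that the classical steps, taken inside one piece, already give the full perturbation theorems, and to replace the estimates behind [3, (3.14)] by the midpoint argument.

## 2. Preliminaries

Let $B_X$ and $B_Y$ be the closed unit balls, and set $d(x,\emptyset)=+\infty$. We assume $K\ne Y$, since otherwise every point solves every inequality considered here.

For a nonempty convex polyhedron $P$, let $P^\infty:=\{h\in X: P+\mathbb R_+h\subset P\}$ be its recession cone. With $\sup\emptyset=0$, the constants of [3, (2.2), (2.3)] are

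$$\gamma(T,P,K):=\sup\{r>0:\ Th+rB_Y\subset-K\ \text{ for some } h\in B_X\cap P^\infty\}, \tag{2.1}$$

$$\gamma(T,P,b,K):=\sup\{r>0:\ Tu-b+rB_Y\subset-K\ \text{ for some } u\in P\}. \tag{2.2}$$

The first is positive exactly when $Th<_K0$ for some $h\in P^\infty$ (a strictly feasible recession direction). The second is positive exactly when $Tu<_Kb$ for some $u\in P$ (a Slater point). As $K\neq Y$, an inclusion $y+rB_Y\subset -K$ forces $r\le\|y\|$. Hence (2.1) is finite, and so is (2.2) when $P\cap T^{-1}(b-K)$ is bounded.

The only auxiliary fact we need is the following.

**Lemma 2.1.** *Let $y,c\in Y$ and $\rho,t>0$. If $c+\rho B_Y\subset-K$ and $d(y,-K)<t\rho$, then $y+tc\in-K$.*

*Proof.* Write $y=k+t\rho e$ with $k\in-K$ and $e\in B_Y$. Then $y+tc=k+t(c+\rho e)\in-K$. $\square$

## 3. Nonconvex Case

The first theorem is [3, Theorem 3.1], with no completeness assumption on $X$ or $Y$.

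**Theorem 3.1.** *Let $f$ be as in (1.2), and assume that $\gamma(f,K):=\min_i\gamma(T_i,P_i,K)>0$. If $\eta\in(0,1)$, $b\in Y$, and $T\in\mathscr L(X,Y)$ satisfies $\|T\|<(1-\eta)\gamma(f,K)$, then*

$$d(x,S(f_{Tb},K))\le\frac{d(f_{Tb}(x),-K)}{\eta\gamma(f,K)}\quad\forall x\in X.$$

*Proof.* Put $\rho:=\eta\gamma(f,K)$. Fix $x\in X$, a piece $P_i$ containing $x$, and any $t>d(f_{Tb}(x),-K)/\rho$. Since $\rho+\|T\|<\gamma(f,K)$, (2.1) gives $h\in B_X\cap P_i^\infty$ with $T_ih+(\rho+\|T\|)B_Y\subset-K$. Hence $(T_i+T)h+\rho B_Y\subset-K$. The point $x+th$ lies in $P_i$, so by Lemma 2.1,

$$f_{Tb}(x+th)=f_{Tb}(x)+t(T_i+T)h\in-K.$$

Thus $d(x,S(f_{Tb},K))\le t$. Take the infimum over $t$. $\square$

The next theorem contains [3, Theorem 3.2], which is stated for Banach spaces with $6M+1$ and $6M+2$ in place of $3M+1$ and $4M+1$.

**Theorem 3.2.** *Let $f$ be as in (1.2), and assume that*

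$$M:=\sup\{\|x\|:x\in S(f,K)\}<+\infty\quad\text{and}\quad\widetilde\gamma(f,K):=\min_i\gamma(T_i,P_i,b_i,K)>0.$$

*If $\eta\in(0,1)$ and $(T,b)\in\mathscr L(X,Y)\times Y$ satisfies $\|T\|+\|b\|<\frac{(1-\eta)\widetilde\gamma(f,K)}{3M+1}$, then*

$$d(x,S(f_{Tb},K))\le\frac{4M+1}{\eta\widetilde\gamma(f,K)}\,d(f_{Tb}(x),-K)\quad\forall x\in X.$$

*Proof.* Put $\rho:=\eta\widetilde\gamma(f,K)$ and $\varepsilon:=(3M+1)(\|T\|+\|b\|)$, so that $\|Tw-b\|\le\varepsilon$ whenever $\|w\|\le3M+1$. Fix $x\in X$, a piece $P_i$ containing $x$, and any $t>d(f_{Tb}(x),-K)/\rho$. Since $\rho+\varepsilon<\widetilde\gamma(f,K)$, (2.2) gives $u\in P_i$ with

$$f(u)+(\rho+\varepsilon)B_Y\subset-K. \tag{3.1}$$

Then $\|u\|\le M$, and therefore $f_{Tb}(u)+\rho B_Y\subset-K$. The point $z:=(x+tu)/(1+t)$ lies in $P_i$, so by Lemma 2.1,

$$(1+t)f_{Tb}(z)=f_{Tb}(x)+tf_{Tb}(u)\in-K.$$

Thus $u$ and $z$ both belong to the convex set $P_i\cap S(f_{Tb},K)$.

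If $\|z\|\ge3M+1$, this set contains a point $w\in[u,z]$ with $\|w\|=3M+1$. By (3.1),

$$2f\Big(\frac{u+w}2\Big)=\big(f(u)-(Tw-b)\big)+f_{Tb}(w)\in-K.$$

So the midpoint $(u+w)/2$ lies in $S(f,K)$, although its norm is at least $M+\frac12$. This is impossible. Hence $\|z\|<3M+1$, and

$$d(x,S(f_{Tb},K))\le\|x-z\|=t\|z-u\|\le(4M+1)t.$$

Take the infimum over $t$. $\square$

**Remark 3.1.** These two proofs use only that the $P_i$ are convex sets covering $X$ on which $f$ is affine. The pieces may overlap and need not be polyhedral, and $K$ need not be closed.

## 4. Convex Case

Examples 4.1 and 4.2 of [3] show that the hypotheses of Section 3 cannot be imposed only on the pieces that meet $S(f,K)$. Less is needed when $f$ is $K$-convex, meaning that $\operatorname{epi}_K(f):=\{(x,y):f(x)\le_Ky\}$ is convex. Nothing in Section 3 depends on this section.

We first reprove [3, Theorem 4.1], in which $f$ need not be piecewise linear and $K$ may have empty interior. The Slater point is replaced by a covering property. We obtain it from Baire's theorem and a geometric series, as in the standard proofs of the Robinson–Ursescu theorem [5, 10] and of Graves' theorem [11]. The rest follows the proof of Theorem 3.2.

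**Theorem 4.1.** *Let $X$ and $Y$ be Banach spaces, and let $f:X\to Y$ be such that $\operatorname{epi}_K(f)$ is closed and convex and $S(f,K)$ is bounded. Then $0\in\operatorname{int}(f(X)+K)$ if and only if there are $\kappa,\delta>0$ such that*

$$d(x,S(f_{Tb},K))\le\kappa\,d(f_{Tb}(x),-K)\quad\forall x\in X \tag{4.1}$$

*for all $(T,b)\in\mathscr L(X,Y)\times Y$ with $\|T\|+\|b\|<\delta$.*

*Proof.* If (4.1) holds, then $S(f_{0b},K)\neq\emptyset$, that is, $b\in f(X)+K$, whenever $\|b\|<\delta$.

Conversely, let $0\in\operatorname{int}(f(X)+K)$. Put $F(x):=f(x)+K$ and $M:=\sup\{\|x\|:x\in S(f,K)\}$. The sets $\operatorname{cl}F(nB_X)\cap(-\operatorname{cl}F(nB_X))$, $n\in\mathbb N$, are closed, convex and symmetric, and they cover a ball about $0$. By Baire's theorem one of them is a neighborhood of $0$. So there are $r,R>0$ with $2rB_Y\subset\operatorname{cl}F(RB_X)$. Set $L:=2M+R+1$ and $\delta:=r/L$.

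Let $\|T\|+\|b\|<\delta$ and $G(x):=f_{Tb}(x)+K$. Both $F$ and $G$ have closed convex graphs. Since $\sup_{\|w\|\le L}\|Tw-b\|<r$, we have $2rB_Y\subset G(RB_X)+rB_Y$. Given $y_0\in rB_Y$, we can therefore write successively

$$2y_{n-1}=g_n+y_n,\qquad g_n\in G(x_n),\quad x_n\in RB_X,\quad y_n\in rB_Y.$$

Then $y_0=\sum_{n\ge1}2^{-n}g_n$. As the graph of $G$ is closed and convex, $y_0\in G\big(\sum_{n\ge1}2^{-n}x_n\big)$. This argument also applies to $(T,b)=(0,0)$, so

$$rB_Y\subset G(RB_X)\quad\text{and}\quad rB_Y\subset F(RB_X). \tag{4.2}$$

By (4.2), the convex set $S(f_{Tb},K)=G^{-1}(0)$ meets $RB_X$. Suppose that it contains a point $w$ of norm $L$. Then $b-Tw\in F(w)$, while (4.2) gives $v\in RB_X$ with $Tw-b\in F(v)$. Hence $0\in F((v+w)/2)$, although $\|(v+w)/2\|\ge M+\frac12$. This is impossible, so by convexity $S(f_{Tb},K)\subset LB_X$.

Finally, let $x\in X$, $y\in G(x)$ and $t>\|y\|/r$. By (4.2) there is $u\in RB_X$ with $-y/t\in G(u)$. Then $z:=(x+tu)/(1+t)$ satisfies $0\in G(z)$, and $\|x-z\|=t\|z-u\|\le(L+R)t$. Taking the infimum over $t$ and $y$ gives (4.1) with $\kappa=(L+R)/r$. $\square$

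For a $K$-convex piecewise linear function, a recession direction of a single piece can be used at every point, as in Deng [8]. This strengthens [3, Theorem 4.3], where $K$ is polyhedral and the constant depends on $(T,b)$.

**Theorem 4.2.** *Let $f$ be as in (1.2) and $K$-convex, and assume that $\gamma_j:=\gamma(T_j,P_j,K)>0$ for some $j$. If $\eta\in(0,1)$, $b\in Y$, and $T\in\mathscr L(X,Y)$ satisfies $\|T\|<(1-\eta)\gamma_j$, then*

$$d(x,S(f_{Tb},K))\le\frac{d(f_{Tb}(x),-K)}{\eta\gamma_j}\quad\forall x\in X.$$

*Proof.* Put $\rho:=\eta\gamma_j$. As in Theorem 3.1, choose $h\in B_X\cap P_j^\infty$ with $(T_j+T)h+\rho B_Y\subset-K$. Fix $p\in P_j$, $x\in X$ and $t>d(f_{Tb}(x),-K)/\rho$. For $\lambda\in(0,1)$, convexity between $x$ and $p+th/\lambda\in P_j$ gives

$$f\big((1-\lambda)x+\lambda p+th\big)\le_K(1-\lambda)f(x)+\lambda f(p)+tT_jh.$$

The function $f$ is continuous, being continuous on each of the finitely many closed sets $P_i$, and $K$ is closed. Letting $\lambda\to0^+$ and applying Lemma 2.1, we get

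$$f_{Tb}(x+th)\le_Kf_{Tb}(x)+t(T_j+T)h\le_K0.$$

Thus $d(x,S(f_{Tb},K))\le t$. Take the infimum over $t$. $\square$
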